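# Exact Representation Alignment via Normalization Layers: The Depth Threshold Is Half the Width

Claude

*Autonomous unpublished manuscript*

## Abstract

Several test-time adaptation methods match the mean and covariance of test representations to a sketch of the source data, while updating only the affine parameters of normalization layers. A normalization layer acts on each channel separately, so it is unclear when this objective can be met. We determine the depth that it requires in a frozen network of width $d$. For linear residual networks with almost any frozen weights, the infimum of the alignment loss is zero for every nonsingular test covariance if and only if there are at least $\lceil d/2\rceil+1$ normalization layers. Without skip connections, $\lceil d/2\rceil+4\lceil\sqrt d\rceil$ layers realign every such covariance exactly, which is optimal to leading order. This is half the depth needed to undo a generic linear corruption. With $2k+1$ further layers, exact alignment can be combined with exact recovery of the logits of a $k$-class head. The upper bounds also hold for ReLU networks on bounded inputs. The main step shows that each normalization layer can execute one round of a parallel sorting procedure.

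## 1 Introduction

A deployed model often receives data whose distribution differs from that of its training set and keeps changing. *Test-time adaptation* (TTA) updates the model from such data without labels. In the Ada-ReAlign algorithm of Zhang, Xie, Yao and Sugiyama [17], the learner stores the mean $\mu_0$ and covariance $\Sigma_0$ of the source representation. At round $t$ it minimizes

$$L_t(\phi)=\|\mu_t-\mu_0\|_2^2+\lambda\|\Sigma_t-\Sigma_0\|_F^2, \tag{1}$$

where $\mu_t$ and $\Sigma_t$ are the mean and covariance of the representation $\phi(x)\in\mathbb R^d$ under the test distribution $\mathcal D_t$, and $\lambda>0$. For efficiency, only the scales and shifts of the normalization layers are updated.

These two choices are in tension. The loss constrains all correlations between channels, whereas rescaling channels changes correlations only in sign. Any further effect must come from interaction with the frozen weights. The regret analysis in [17] compares the learner with a minimizer of $L_t$, but does not say whether that minimizer is aligned. We therefore ask: *how many normalization layers does it take to realign every test distribution?*

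One route is to compute a matrix that aligns the covariance and make the network reproduce it. This imposes $d^2$ equations and needs more than $d$ layers. Alignment itself imposes only $d(d+1)/2$ equations, which suggests that half as many layers might do. Counting does not prove this. The equations are nonlinear, the solutions must be real, and one set of frozen weights must serve every test distribution.

In this paper, we show that half the depth does suffice. Our contributions are as follows.

- (1) For linear residual networks, we find the exact threshold $\lceil d/2\rceil+1$ (Proposition 1 and Theorem 1).
- (2) For linear networks without skip connections, we prove that the threshold is $d/2+\mathcal O(\sqrt d)$ (Theorem 2). This is our main result.
- (3) We show that a few more layers allow zero alignment loss together with the original predictions, even at depths where the original representation cannot be recovered (Theorem 3).

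**Organization.** Section 2 reviews related work. Section 3 states the results and explains the constructions, and Section 4 concludes. The proofs are in the Appendix.

## 2 Related Work

**Representation Alignment at Test Time.** CORAL [14] aligns covariances with an unconstrained linear map. TTT++ [12], TTAC [13] and Ada-ReAlign [17] match stored feature moments during testing. Tent [15] popularized updating only the normalization parameters, and MixTTA [10] adds trainable cross-channel mixing. To our knowledge, the depth at which normalization parameters alone can match a full covariance has not been determined before.

**Expressive Power of Normalization Layers.** Motivated by the experiments in [5], Giannou et al. [6] reproduce a target layer of width $d$ by tuning the normalization parameters of a random network. They use either width $d^2$, or width $d$ and $d+1$ layers with skip connections from the input. Burkholz [4] treats convolutional networks whose number of features is at least the number of target weights. These results prescribe the whole target matrix, which is generically impossible at the depths we consider (Proposition 1). We borrow two devices from [6]: linearizing ReLUs by large shifts, and the linear independence of generic rank-one matrices.

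**Products of Diagonal and Fixed Matrices.** For Fourier mixing matrices, explicit factorizations with about $2d$ diagonal factors are known [7, 8]. Over $\mathbb C$, a full-rank Jacobian yields a factorization of generic targets, and all targets are reached with about four times as many factors [16]. Over $\mathbb R$, it yields only an open set of targets. Indeed, almost every sequence of unitary mixers fails to be universal at the depth suggested by counting [1]. Our proofs use classical ideas: Bruhat cells, limits along one-parameter subgroups [2], and transversality of generic translates [11].

## 3 Construction and Theory

We first formulate the problem and give the lower bounds. We then treat the two architectures in turn.

### 3.1 Problem Formulation

Let $d\ge3$. A normalization layer is a map $z\mapsto\Gamma z+\beta$ on $\mathbb R^d$, with trainable diagonal $\Gamma$ and trainable $\beta$. Per-channel standardization is absorbed into these parameters. A linear network with $H\ge2$ normalization layers computes $\phi(x)=Ax+b$, where

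$$\text{plain:}\quad A=\Gamma_HW_{H-1}\Gamma_{H-1}\cdots W_1\Gamma_1,$$

$$\text{residual:}\quad A=\Gamma_H(I+V_{H-1}\Gamma_{H-1}W_{H-1})\cdots(I+V_2\Gamma_2W_2)\Gamma_1 .$$

The matrices $V_i,W_i\in\mathbb R^{d\times d}$ are frozen. Let $\mathcal R$ be the set of matrices $A$ obtained by varying the scales. It is invariant under left and right multiplication by diagonal matrices. "Almost every" refers to Lebesgue measure.

Let $C$ be the input covariance under $\mathcal D_t$. We assume throughout that $C\succ0$ and $\Sigma_0\succ0$. The last shift can always match the mean, so $L_t=0$ is attained exactly when

$$ACA^\top=\Sigma_0\quad\text{for some }A\in\mathcal R. \tag{2}$$

In that case we call $C$ *realignable*.

We also consider *linear corruptions*. Here a source input $x$ with nonsingular covariance is observed as $Kx$, with $K$ invertible. The source model is $\phi_0(x)=A_0x+b_0$, with $A_0$ invertible.

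**Proposition 1.** *Consider a linear network of either type with arbitrary frozen weights.*

*(a) If $H\le\lceil d/2\rceil$, then for every $\Sigma_0$ and almost every $C$ we have $\inf_\phi L_t(\phi)>0$.*

*(b) If $H\le d$, then for almost every $K$ we have $\inf_\phi\mathbb E\|\phi(Kx)-\phi_0(x)\|_2^2>0$.*

The proof is a dimension count, given in **Appendix A.1**.

**Remark 1 (ReLU Networks).** Suppose that a ReLU follows any of the normalization layers except the last, and that $\mathcal D_t$ has bounded support. Choosing the shifts large enough, one after another, keeps every ReLU active on the support. The network then computes $Ax+b$ there, with $b$ still arbitrary. Hence Theorems 1–3 below also hold for ReLU networks.

Conversely, the output covariance is a locally Lipschitz function of $2Hd$ parameters. If $H<(d+1)/4$, almost every sketch is therefore unattainable from a given $\mathcal D_t$. The same count applies to the 2048-dimensional features of ResNet-50, which has 53,120 normalization parameters against 2,098,176 free covariance entries.

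### 3.2 Alignment with Skip Connections

Write $\operatorname{ch}(\Sigma)$ for the lower triangular Cholesky factor of $\Sigma$. A triangular orthogonal matrix is diagonal, so the lower triangular solutions of $SCS^\top=\Sigma$ are exactly

$$S_\sigma(\Sigma,C)=\operatorname{ch}(\Sigma)\operatorname{diag}(\sigma)\operatorname{ch}(C)^{-1},\qquad\sigma\in\{\pm1\}^d. \tag{3}$$

We approximate these matrices without spending parameters on their zero entries. Conjugation by $\operatorname{diag}(\delta^{-1},\dots,\delta^{-d})$ multiplies entry $(i,j)$ by $\delta^{j-i}$, and the first and last layers can perform it. As $\delta\to0$, it erases the upper triangle and magnifies the lower one. Local control of the lower triangle near zero thus becomes global control. A fixed-point argument then makes the alignment exact.

**Theorem 1.** *Let $H\ge\lceil d/2\rceil+1$. For almost every choice of frozen weights, the residual network satisfies $\inf_\phi L_t(\phi)=0$ for all $C$ and $\Sigma_0$. Moreover, every $C$ is realignable if either of the following holds:*

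*(a) $\operatorname{ch}(\Sigma_0)$ has no zero on its first subdiagonal, as is true for almost every $\Sigma_0$;*

*(b) $H\ge\lfloor d/2\rfloor+2$.*

The proof is in **Appendix A.2**. By Proposition 1(a), the depth $\lceil d/2\rceil+1$ cannot be lowered.

### 3.3 Alignment without Skip Connections

The argument above starts from a setting of the inner layers whose product is triangular. In a residual network, zero scales provide one. In a plain network, finding one means solving $d(d-1)/2$ polynomial equations over the reals with hardly any unknowns to spare. We solve them a layer at a time and record the progress by a permutation.

**Measuring Progress.** Let $\mathbb D$, $\mathbb L$ and $\mathbb U$ be the groups of invertible diagonal, lower triangular and upper triangular matrices. View a permutation $\pi$ as the list $(\pi(1),\dots,\pi(d))$, and put

$$P_\pi=\sum_i e_ie_{\pi(i)}^\top,\qquad \mathcal B_\pi=\mathbb LP_\pi\mathbb U .$$

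The Bruhat cell $\mathcal B_\pi$ has codimension equal to the number of inversions of $\pi$. For the increasing list it is dense. For the decreasing list it consists of upper triangular matrices with their rows reversed.

For $\mathbf\Gamma=(\Gamma_2,\dots,\Gamma_{m+1})\in\mathbb D^m$, let

$$\Psi_m(\mathbf\Gamma)=\Gamma_{m+1}W_m\cdots\Gamma_2W_1,\qquad\Psi_0=I.$$

We say that invertible weights $(W_1,\dots,W_m)$ *reach* $\pi$ if, for a dense set of $W\in GL_d$, some $\mathbf\Gamma$ satisfies $W\Psi_m(\mathbf\Gamma)\in\mathcal B_\pi$.

**Sorting Rounds.** A *round* acts on a list as follows. Choose disjoint intervals of positions, possibly none, on each of which the list is increasing. In an interval of length $n$, exchange the first $r$ entries with the following $s$ entries, keeping the order within both groups. The positive integers $r,s$ may depend on the interval and must satisfy

$$r+s\le n,\qquad rs<n. \tag{4}$$

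The second condition reflects that $n$ scales can solve $rs$ homogeneous linear equations. In particular, the last entry of an increasing interval may *jump* to its front, or the first entry to its back.

**Lemma 1.** *If $(W_1,\dots,W_m)$ reaches $\pi$ and one round turns $\pi$ into $\pi'$, then $(W_1,\dots,W_{m+1})$ reaches $\pi'$ for almost every $W_{m+1}$.*

One jump per round reverses the list in $d-1$ rounds. To halve this, almost every position must be in use in almost every round.

**Lemma 2.** *The list $(1,\dots,d)$ can be reversed in $\lceil d/2\rceil+4\lceil\sqrt d\rceil-2$ rounds.*

**Theorem 2.** *Let $H\ge\lceil d/2\rceil+4\lceil\sqrt d\rceil$. For almost every choice of frozen weights in the plain network, every $C$ is realignable to every $\Sigma_0$.*

The proofs are in **Appendices A.3–A.5**. The exceptional set of weights does not depend on $C$ or $\Sigma_0$. Hence, for a single frozen network, the comparator term $\sum_t L_t(\phi_t^*)$ in the dynamic regret of [17] vanishes on every stream with nonsingular covariances.

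### 3.4 Alignment and Prediction

For large $d$, Theorem 2 and Proposition 1(b) leave about $d/2$ depths at which a generic corruption can be realigned but not undone. The predictions can nevertheless be restored.

**Theorem 3.** *Let $1\le k<d$ and $H\ge\lceil d/2\rceil+4\lceil\sqrt d\rceil+2k+1$. For almost every choice of frozen weights and head $\mathbf w\in\mathbb R^{k\times d}$, the plain network has the following property. For every $C$ and every invertible $A^*$, there is $A\in\mathcal R$ with*

$$ACA^\top=A^*CA^{*\top},\qquad \mathbf wA=\mathbf wA^*.$$

*In particular, for every linear corruption $K$, some parameter setting satisfies both $L_t(\phi)=0$ and $\mathbf w\phi(Kx)=\mathbf w\phi_0(x)$ for all source inputs $x$.*

The proof is in **Appendix A.6**. For linear networks with $d=2048$ and $k=10$, the results give the following depths.

| Goal | Normalization layers |
|---|---|
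| Realign, residual | exactly 1025 |
| Realign, plain | between 1025 and 1208 |
| Realign and restore the logits, plain | at most 1229 |
| Restore the representation, either type | at least 2049 |

**Remark 2 (Scope).** The theorems concern existence. The constructions use scales of very different magnitudes, and we do not claim that gradient descent finds them. Nor does the loss single out the solution with the correct logits. The results do not cover layer normalization, or measure-zero families of weights such as orthogonal matrices.

## 4 Conclusion

In this paper, we studied whether normalization parameters can meet a full covariance alignment objective. In linear networks with generic frozen weights, the required depth is $\lceil d/2\rceil+1$ with skip connections and $d/2+\mathcal O(\sqrt d)$ without them. It remains open whether the $\mathcal O(\sqrt d)$ term can be made constant, how the threshold changes under bounded scales, and whether ReLUs can lower it from $d/2$ toward $d/4$.

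# Appendix

## A Theoretical Analysis

We use the following standard facts [3, Chapter 2]. Sets defined from polynomial inequalities by first-order formulas are semialgebraic. Taking a closure or an image under a semialgebraic map does not increase dimension. A semialgebraic subset of $\mathbb R^n$ with empty interior has dimension less than $n$, and a semialgebraic set of dimension less than $n$ has measure zero. Lemmas 4–6 are collected in Appendix A.7.

### A.1 Proof of Proposition 1

*Proof.* A scalar can be moved from $\Gamma_1$ to $\Gamma_H$, so every element of $\mathcal R$ is obtained with $\|\Gamma_1\|_F=1$. Hence the closure $\operatorname{cl}\mathcal R$ has dimension at most $Hd-1$.

(a) Suppose the infimum is zero. Since $C\succ0$, a minimizing sequence of matrices is bounded. A limit point $A\in\operatorname{cl}\mathcal R$ satisfies $ACA^\top=\Sigma_0$, so it is invertible and $C=A^{-1}\Sigma_0A^{-\top}$. Such matrices $C$ form a set of dimension at most $Hd-1<d(d+1)/2$.

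(b) If $C_0\succ0$ is the covariance of $x$, the expectation is at least $\|(AK-A_0)C_0^{1/2}\|_F^2$. A zero infimum therefore forces $A_0K^{-1}\in\operatorname{cl}\mathcal R$. Such matrices $K$ form a set of dimension at most $d^2-1$. $\square$

### A.2 Proof of Theorem 1

*Proof.* Collect the $n=(H-2)d$ inner scales in a vector $\gamma$, and let $G(\gamma)$ be the product of the residual blocks. Then

$$G(\gamma)=I+E(\gamma)+\mathcal O(\|\gamma\|^2),\qquad E(\gamma)=\sum_{q=1}^n\gamma_qv_qw_q^\top,$$

where $v_q$ and $w_q^\top$ are the corresponding columns of the $V_i$ and rows of the $W_i$.

For a set $\Omega$ of at most $n$ matrix positions, the map $\gamma\mapsto E(\gamma)_\Omega$ is onto for almost all weights. Indeed, one of its maximal minors is a polynomial in the weights, and is nonzero when the $v_qw_q^\top$ run through the matrix units of $\Omega$. Fix weights for which this holds for every such $\Omega$.

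Take $\Omega=\{(i,j):i-j\ge2\}$, and let $\mathcal K$ be the kernel of $E(\cdot)_\Omega$. We have

$$n\ge d(d-2)/2>(d-1)(d-2)/2=|\Omega|.$$

Surjectivity for $\Omega\cup\{(i+1,i)\}$ shows that $E(\cdot)_{i+1,i}$ is a nonzero functional on $\mathcal K$. So some $\gamma^*\in\mathcal K$ has $c_i:=E(\gamma^*)_{i+1,i}\ne0$ for all $i$.

By the implicit function theorem, for small $(s,y)\in\mathbb R\times\mathbb R^\Omega$ there is a smooth $\xi(s,y)$, lying in a fixed complement of $\mathcal K$, such that

$$G(s\gamma^*+\xi(s,y))_\Omega=y,\qquad \xi(s,y)=\mathcal O(s^2+\|y\|).$$

Given $Y\in\mathbb R^\Omega$, put $s=\delta$ and $y_{ij}=\delta^{i-j}Y_{ij}$. The resulting scale vector is $\gamma=\delta\gamma^*+\mathcal O(\delta^2)$. With $\Lambda=\operatorname{diag}(\delta^{-1},\dots,\delta^{-d})$, we obtain

$$\Lambda G(\gamma)\Lambda^{-1}\longrightarrow N(Y)\qquad(\delta\to0),$$

uniformly for bounded $Y$. Here $N(Y)$ is unit lower triangular, with first subdiagonal $(c_i)$ and entries $Y$ on $\Omega$.

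Every $S\in\mathbb L$ with no zero on its first subdiagonal equals $\Delta N(Y)\Delta'$, where $\Delta,\Delta'\in\mathbb D$ and $Y$ depend continuously on $S$. To see this, set $\Delta'_1=1$ and alternately solve $\Delta_i\Delta_i'=S_{ii}$ and $\Delta_{i+1}c_i\Delta_i'=S_{i+1,i}$. Thus the hypothesis of Lemma 5(b) holds near every such $S$. These matrices are dense in $\mathbb L$, so $\mathbb L\subset\operatorname{cl}\mathcal R$. By (3), the infimum of the loss is zero.

For (a), write $R=\operatorname{ch}(\Sigma_0)$ and $Z=\operatorname{ch}(C)^{-1}$. Entry $(i+1,i)$ of $S_\sigma(\Sigma_0,C)$ is

$$\sigma_iR_{i+1,i}Z_{ii}+\sigma_{i+1}R_{i+1,i+1}Z_{i+1,i}.$$

The first term is nonzero. We can therefore choose the signs successively so that none of these entries vanishes, and apply Lemma 5(b).

For (b), we have $n\ge d(d-1)/2$. Repeat the construction with $\Omega=\{(i,j):i>j\}$ and $\gamma^*=0$. Now $\gamma=\mathcal O(\delta)$, and the limit ranges over all unit lower triangular matrices. Hence Lemma 5(b) applies at every point of $\mathbb L$. $\square$

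### A.3 Proof of Lemma 1

*Proof.* Add singletons to the intervals of the round to partition the positions into consecutive blocks. Write $\bar g$ for the block diagonal part of a matrix $g$, and $\bar{\mathbb L},\bar{\mathbb U}$ for the block diagonal subgroups of $\mathbb L,\mathbb U$. Let $\mathcal U$ be the group of block upper triangular matrices with identity diagonal blocks. Closures in this proof are taken in $GL_d$.

We have $P_{\pi'}=QP_\pi$, where $Q$ is block diagonal and its nontrivial blocks are as in Lemma 6. Moreover, $P_\pi^{-1}e_ie_j^\top P_\pi=e_{\pi(i)}e_{\pi(j)}^\top$. Since $\pi$ increases on each block, this gives

$$\bar{\mathbb U}P_\pi\subset P_\pi\mathbb U. \tag{5}$$

*Step 1: equations within the blocks.* Apply Lemma 6 in each nontrivial block. This gives a dense open semialgebraic set $\mathcal A\subset\mathbb L$ with the following property. For every $a\in\mathcal A$ and a dense set of invertible block diagonal $h$, some $\Delta\in\mathbb D$ satisfies

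$$h\Delta\bar a\in\operatorname{cl}(\bar{\mathbb L}Q\bar{\mathbb U}). \tag{6}$$

*Step 2: magnification between the blocks.* Let $W_{m+1}$ satisfy the conclusion of Lemma 4 for $\mathcal A$, as almost every matrix does. Put

$$a=a(W_{m+1}),\qquad\mathcal S=\Psi_{m+1}(\mathbb D^{m+1})\,\mathbb U.$$

Let $\Lambda$ equal $\delta^jI$ on the $j$-th block. For $u\in\mathcal U$, the matrix $u_\delta=\Lambda^{-1}u\Lambda$ tends to $I$ as $\delta\to0$. Evaluating the maps of Lemma 4 at $u_\delta^{-1}W_{m+1}$ gives

$$W_{m+1}\Psi_m(\mathbf\Gamma_\delta)=u_\delta a_\delta P_\pi b_\delta,\qquad a_\delta\to a .$$

Multiply on the left by $\Lambda$, and use $\Lambda P_\pi\in P_\pi\mathbb D$. This shows that $u(\Lambda a_\delta\Lambda^{-1})P_\pi\in\mathcal S$. Since $a_\delta$ is lower triangular, $\Lambda a_\delta\Lambda^{-1}\to\bar a$. The set $\mathcal S$ is invariant under left multiplication by $\mathbb D$, and $\mathbb D$ normalizes $\mathcal U$. Therefore

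$$u\Delta\bar aP_\pi\in\operatorname{cl}\mathcal S\qquad\text{for all }u\in\mathcal U,\ \Delta\in\mathbb D. \tag{7}$$

*Step 3: density.* Consider the matrices $W=vhu^{-1}$, with $v^\top,u\in\mathcal U$ and $h$ in the dense set of Step 1. By block LDU factorization, they are dense in $GL_d$. For such a $W$, choose $\Delta$ as in (6). By (5),

$$W\cdot u\Delta\bar aP_\pi=v(h\Delta\bar a)P_\pi\in\operatorname{cl}\mathcal B_{\pi'} .$$

Together with (7), this gives $W\in\operatorname{cl}(\mathcal B_{\pi'}\mathcal S^{-1})$. Hence the set

$$\mathcal B_{\pi'}\mathcal S^{-1}=\mathcal B_{\pi'}\Psi_{m+1}(\mathbb D^{m+1})^{-1}$$

is dense, which is the claim. $\square$

### A.4 Proof of Lemma 2

The order in which groups cross below comes from the classical expression of the longest permutation as a power of a Coxeter element [9]. The schedule pipelines these crossings.

*Proof.* Let $p$ be the least positive integer with $p(p+1)\ge d$. Then $p\le\lceil\sqrt d\rceil$ and

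$$p(p-1)/2\le\lfloor d/2\rfloor\le\lceil d/2\rceil\le p(p+1)/2.$$

Cut the increasing list into consecutive groups

$$Y_p\cdots Y_2\,Y_1\,X_1\,X_2\cdots X_p,$$

where the $Y_j$ hold the first $\lfloor d/2\rfloor$ entries and $|X_j|=|Y_j|=p+1-j$ for $j\ge2$. It follows that $0\le|Y_1|\le|X_1|\le p$.

At all times the list has a left, a middle and a right part. Initially the middle is the whole list. The three parts are processed simultaneously, and exchanges with an empty group are skipped.

*The middle part.* At the start of stage $j=1,\dots,p$, the middle is the increasing list $Y_p\cdots Y_jX_j\cdots X_p$. Put $q=p+1-j$, and split $X_j$ into two consecutive pieces of size at most $(q+1)/2$.

In two rounds, exchange $Y_j$ with the first piece and then with the second. Each time, use the interval from the start of $Y_j$ to the end of $X_p$. This interval is increasing and has length $n\ge r+s+q(q-1)/2$. Since $r\le q$ and $s\le(q+1)/2$,

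$$rs=(r-1)(s-1)+r+s-1\le (q-1)^2/2+r+s-1<n,$$

so (4) holds. The middle now reads

$$Y_p\cdots Y_{j+1}\,X_j\ \big|\ Y_j\,X_{j+1}\cdots X_p,$$

and both halves are increasing.

In each of the next $|X_j|$ rounds, the smallest remaining entry of $X_j$ jumps over $Y_p\cdots Y_{j+1}$ and enters the left part. At the same time, the largest remaining entry of $Y_j$, if any, jumps over $X_{j+1}\cdots X_p$ and enters the right part. This ends stage $j$. All stages together take $\lceil d/2\rceil+2p$ rounds.

*The left part.* We maintain the form $S_pz_p\cdots S_2z_2S_1z_1$. Here $S_i$ lists the entries of $X_i$ that have settled. Each $z_i$ is either empty or a single entry of some $X_j$ with $j>i$.

In every round, each nonempty $z_i$ jumps over $S_i$. Since $z_{i+1}$ jumps at the same time, $z_i$ arrives immediately to the right of $S_{i+1}$. An entry coming from the middle likewise arrives immediately to the right of $S_1$. An entry arriving at $S_i$ joins it if it belongs to $X_i$, and otherwise becomes the new $z_i$.

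Entries leave the middle in increasing order, at most one per round, and advance by one group per round. They therefore arrive at each $S_i$ in increasing order. Hence every $S_iz_i$ is increasing, and all jumps are legal.

*The right part.* This is the mirror image, of the form $z_1S_1\cdots z_pS_p$. Entries arrive in decreasing order and jump to the right, and $S_i$ collects $Y_i$.

*Completion.* At most $p-1$ rounds after the last stage, all entries have settled. The list is then $X_p\cdots X_1Y_1\cdots Y_p$, with each group increasing. Another $p-1$ rounds of jumps reverse all groups in parallel. The total is $\lceil d/2\rceil+4p-2$. $\square$

### A.5 Proof of Theorem 2

We first convert a schedule into an approximation statement. For $1\le k<d$, let $\mathcal N_k$ be the group of unit lower triangular matrices whose off-diagonal entries vanish outside the first $k$ columns. Write $\mathcal E_j=\operatorname{span}(e_1,\dots,e_j)$.

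**Lemma 3.** *Suppose that $m$ rounds turn $(1,\dots,d)$ into a list $\pi$ ending with $k,k-1,\dots,1$. For almost every $(W_1,\dots,W_{m+1})$, the plain network with $m+2$ layers satisfies the following.*

*(a) Some $W_{m+1}\Psi_m(\mathbf\Gamma)$ with $\mathbf\Gamma\in\mathbb D^m$ maps $\mathcal E_k$ onto itself.*

*(b) There is an invertible block diagonal matrix $M$, with block sizes $(1,\dots,1,d-k)$, such that on each compact subset of $\mathcal N_k$ the map $N\mapsto NM$ is a uniform limit of continuous maps into $\mathcal R$.*

*Proof.* The empty tuple reaches the increasing list, because $\mathbb L\mathbb U$ is dense. Reaching a given list is a semialgebraic condition on the weights. Lemma 1 and Fubini's theorem therefore show that almost every $(W_1,\dots,W_m)$ reaches $\pi$.

Let $J$ reverse the coordinates. For $j\le k$ we have $P_\pi e_j=e_{d+1-j}$, so every matrix in $J\mathcal B_\pi$ preserves $\mathcal E_1,\dots,\mathcal E_k$. For almost every $W_{m+1}$, Lemma 4 applies at $JW_{m+1}$. It gives a continuous $\mathbf\Gamma(W')$, defined for $W'$ near $W_{m+1}$, such that

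$$g(W'):=W'\Psi_m(\mathbf\Gamma(W'))$$

is block upper triangular with the stated block sizes. This proves (a).

Let $\Lambda$ equal $\delta^{-j}I$ on the $j$-th block. For $N\in\mathcal N_k$, put $W'=\Lambda^{-1}N^{-1}\Lambda W_{m+1}$. As $\delta\to0$, this tends to $W_{m+1}$ uniformly on compact sets of $N$. The matrix

$$\Lambda W_{m+1}\Psi_m(\mathbf\Gamma(W'))\Lambda^{-1}=N\,\Lambda g(W')\Lambda^{-1}$$

belongs to $\mathcal R$ and is continuous in $N$. It converges uniformly to $NM$, where $M$ is the block diagonal part of $g(W_{m+1})$. $\square$

*Proof of Theorem 2.* By Lemma 2, with empty rounds added if necessary, Lemma 3 applies with $m=H-2$ and $k=d-1$. Then $M$ is diagonal, and $\mathcal N_{d-1}$ contains all unit lower triangular matrices. Absorb $M^{-1}$ into $\Gamma_1$, and absorb the diagonal of a given $S\in\mathbb L$ into $\Gamma_H$. The hypothesis of Lemma 5(b) then holds near every point of $\mathbb L$, which proves (2) for all $C$ and $\Sigma_0$. $\square$

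### A.6 Proof of Theorem 3

*Proof.* Split the network into three parts: layers $1,\dots,k+2$, layers $k+2,\dots,H-k$, and the last $k$ layers. The first two parts share a layer, whose scale is the product of their two scales. Let $\mathcal R'$ be the set of matrices that they realize together. Note that $k$ jumps produce the list $(k+1,\dots,d,k,\dots,1)$, so Lemma 3 applies with $m=k$.

*The three parts.* The last part realizes $F=\Gamma_HW_{H-1}\cdots\Gamma_{H-k+1}W_{H-k}$. Apply Lemma 3(a) to the transposed product, with $\mathbf w^\top$ as the first $k$ columns of the first weight. We obtain an invertible $F$ such that $\mathbf wF$ vanishes outside its first $k$ columns.

The middle part approximates the identity map of $\mathbb L$ on compact sets, as in Appendix A.5.

For the first part, apply Lemma 3(b) to its transpose. Replacing $W_1$ by $W_1P^{-1}$, for a permutation matrix $P$, multiplies the realized set on the right by $P^{-1}$. Also, invertible block diagonal matrices normalize $\mathcal N_k^\top$. Hence, for almost all weights and every $P$, there is an invertible block diagonal $M_P$ such that the first part approximates $U\mapsto UM_PP$ on compact subsets of $\mathcal N_k^\top$.

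*Reduction.* By column pivoting, choose $P$ so that $F^{-1}A^*P^{-1}$ has nonzero leading principal minors. Put

$$G=M_PP,\qquad A_1=F^{-1}A^*G^{-1},\qquad C_1=GCG^\top,\qquad\Sigma_1=A_1C_1A_1^\top .$$

It suffices to find $A'\in\mathcal R'G^{-1}$ that has the same first $k$ rows as $A_1$ and satisfies $A'C_1A'^\top=\Sigma_1$. Then $A=FA'G$ has both required properties.

If the first $k$ leading minors of a matrix $Z$ are nonzero, its first $k$ rows factor uniquely and continuously as $\ell(Z)$ times the first $k$ rows of $U(Z)$. Here $\ell(Z)$ is lower triangular of size $k$, and $U(Z)\in\mathcal N_k^\top$. This applies to $A_1$, because $M_P^{-1}$ only rescales each of the first $k$ columns. Let $U_1=U(A_1)$, and let $\sigma\in\{\pm1\}^d$ begin with the signs of the diagonal of $\ell(A_1)$.

*Exact solution.* For $(U,\Sigma)$ in a small closed ball around $(U_1,\Sigma_1)$, the first two parts give continuous maps $A_\delta(U,\Sigma)\in\mathcal R'G^{-1}$ that converge uniformly to

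$$S_\sigma(\Sigma,UC_1U^\top)\,U .$$

Thus $(U,\Sigma)\mapsto(U(A_\delta),A_\delta C_1A_\delta^\top)$ converges uniformly to the identity. For small $\delta$, Lemma 5(a) gives $A'$ with $U(A')=U_1$ and $A'C_1A'^\top=\Sigma_1$. For small $\delta$, the diagonal of $\ell(A')$ also has signs $\sigma_1,\dots,\sigma_k$.

Both $\ell(A')$ and $\ell(A_1)$ carry the leading $k\times k$ block of $U_1C_1U_1^\top$ to that of $\Sigma_1$ by congruence. Their diagonals have the same signs, so they are equal by (3) in dimension $k$. Hence $A'$ and $A_1$ have the same first $k$ rows.

For the last assertion, take $A^*=A_0K^{-1}$ and use the last shift to match the mean. $\square$

### A.7 Technical Lemmas

**Lemma 4 (Continuous solutions).** *Suppose that $(W_1,\dots,W_m)$ reaches $\pi$, and let $\mathcal A\subset\mathbb L$ be dense, open and semialgebraic. Almost every $W$ has a neighborhood on which there are continuous maps $W'\mapsto(a,b,\mathbf\Gamma)\in\mathcal A\times\mathbb U\times\mathbb D^m$ with $W'\Psi_m(\mathbf\Gamma)=aP_\pi b$.*

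*Proof.* The smooth semialgebraic map $(a,b,\mathbf\Gamma)\mapsto aP_\pi b\Psi_m(\mathbf\Gamma)^{-1}$ has dense image by assumption. The image remains dense when $a$ is restricted to $\mathcal A$, so its complement has measure zero. By Sard's theorem, almost every $W$ is a regular value in the image. The submersion theorem gives a local right inverse there. $\square$

**Lemma 5 (From approximation to equality).** *(a) Let continuous maps $h_\delta$, from a closed ball around $y_0\in\mathbb R^n$ into $\mathbb R^n$, converge uniformly to the identity. Then $y_0$ lies in the image of $h_\delta$ for all small $\delta$.*

*(b) Suppose that, on a neighborhood of some $S_\sigma(\Sigma_0,C)$ in $\mathbb L$, continuous maps $F_\delta$ into $\mathcal R$ converge uniformly to the identity. Then $C$ is realignable.*

*Proof.* For small $\delta$, the map $y\mapsto y_0+y-h_\delta(y)$ sends the ball into itself. Brouwer's theorem gives a fixed point, which proves (a). For (b), apply (a) to $h_\delta(\Sigma)=F_\delta(S)CF_\delta(S)^\top$ with $S=S_\sigma(\Sigma,C)$, on a small ball of symmetric matrices around $\Sigma_0$. $\square$

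**Lemma 6 (One exchange).** *Work in dimension $n$, let $r,s$ satisfy (4), and put*

$$Q=\begin{pmatrix}0&I_s&0\\ I_r&0&0\\ 0&0&I_{n-r-s}\end{pmatrix}.$$

*There is a dense open semialgebraic set of $a\in\mathbb L$ such that, for a dense set of $h\in GL_n$, some $\Delta\in\mathbb D$ satisfies $h\Delta a\in\operatorname{cl}(\mathbb LQ\mathbb U)$.*

*Proof.* Let $\mathcal Z$ be the linear space of matrices whose upper left $s\times r$ corner vanishes. Since $Q\in\mathcal Z$, the leading minors of $Q^{-1}g$ are nonzero for a dense set of $g\in\mathcal Z$. For such $g$, write $Q^{-1}g=\ell u$ with $\ell\in\mathbb L$ and $u\in\mathbb U$.

With block sizes $(r,s,n-r-s)$, the $(2,1)$ block of $Q^{-1}g$ is zero, and hence so is that of $\ell$. Therefore $Q\ell Q^{-1}\in\mathbb L$, and $g=(Q\ell Q^{-1})Qu$. This shows that $\mathcal Z\subset\operatorname{cl}(\mathbb LQ\mathbb U)$.

It remains to make the corner of $h\Delta a$ vanish. This corner is

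$$\sum_{i=1}^n\Delta_i\,h_ia_i^\top,$$

where $h_i$ holds the first $s$ entries of column $i$ of $h$, and $a_i$ holds the first $r$ entries of row $i$ of $a$. Suppose that every $rs$ of the matrices $h_ia_i^\top$ are linearly independent. Since $n>rs$, each of them lies in the span of the others. A generic linear relation among them then has all coefficients nonzero, and provides $\Delta$.

The independence condition reads $f(h,a)\ne0$, where $f$ is a product of determinants. Each determinant is a nonzero polynomial when $h$ and $a$ range over all matrices, because rank-one matrices span $\mathbb R^{s\times r}$. Replacing a generic second argument by the lower factor of its LU factorization multiplies all the $a_i$ by one invertible matrix, which preserves independence. So $f$ is not identically zero for $a\in\mathbb L$ either. The set $\{a\in\mathbb L:f(\cdot,a)\not\equiv0\}$ has the required properties. $\square$
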